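\documentclass[aps,twocolumn,showpacs]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ens}[1]{\langle #1\rangle_{\rm ens}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{When is CPA exact? A converse to Lloyd's theorem\\
and the sign of the error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the Anderson model, and its $n$-orbital version with randomly
rotated independent levels, with the limit $n\to\infty$, which is solved by
the coherent potential approximation (CPA). The hopping is real,
translation-invariant, summable and not zero. For every finite $n$, and
without any assumption on the distribution of the levels, we prove that CPA
gives the exact density of states only for Cauchy-distributed or constant
disorder. More precisely, it reproduces the averaged propagator for exactly
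twice as long as the characteristic function of the disorder stays
exponential. For non-positive hopping and non-constant disorder with a finite
Laplace transform, we also prove that CPA strictly underestimates the
averaged partition function of the Anderson model at every temperature.
\end{abstract}

\pacs{71.23.An, 71.55.-i, 02.50.Cw}
\maketitle

The coherent potential approximation (CPA) \cite{Sov} replaces the random
site energies of the Anderson model \cite{And} by one effective medium, which
is fixed self-consistently. For Cauchy-distributed disorder, i.e.\ for the
Lloyd model \cite{Llo}, it gives the averaged one-particle Green's function
without any error. It is very accurate in other cases as well, so much so
that it has been conjectured to be exact for the Gaussian chain \cite{ABH}.

Neu and Speicher \cite{NSa,NSb} found the model which CPA solves in general.
They replaced the Gaussian matrices in Wegner's $n$-orbital model \cite{Weg}
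by randomly rotated ones. For $n\to\infty$ these become free in the sense of
Voiculescu \cite{Voi}, and the resulting Green's function obeys the
CPA-equation for arbitrary disorder. They also observed that the Cauchy
distribution does not notice the passage from independence to freeness, which
explains why CPA is exact for the Lloyd model. This suggests two questions.
Is there any other disorder which does not notice this passage? And when it
is noticed, in which direction does the answer move?

The known test for exactness is a comparison of moments. The Anderson model
and CPA share seven moments of the density of states and differ in the eighth
\cite{BEB,Chen}. This excludes the Gaussian case. It says nothing about
distributions without moments, however, and this is the class to which the
one nontrivial positive example belongs. As to the direction, Arizmendi and
Johnston \cite{AJ} and Hein\"avaara \cite{Hei} have compared the free with
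the classical convolution of two compactly supported measures. By
\cite{Hei}, the latter gives the larger integral to every function with a
non-negative fourth derivative. These results do not apply to the Anderson
model, where hopping and disorder neither commute nor are free.

In this letter we answer the first question for all distributions, in every
dimension, at every fixed strength of the hopping and for every finite $n$.
We also determine the precise time at which CPA starts to fail. The second
question is answered for $n=1$ and non-positive hopping, by means of an
inequality between the mixed moments of any number of free and of independent
variables.

We begin with the model. The Hamiltonian on ${\bf Z}^d$ is $H=H_0+H_1$ with
\begin{equation}
H_0=\sum_{r,r',\alpha}v_{r-r'}|r\alpha\rangle\langle r'\alpha| ,
\qquad H_1=\bigoplus_r f_r ,
\end{equation}
where $\alpha=1,\dots,n$. Throughout we assume
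\begin{equation}\label{hop}
v_r=v_{-r}\in{\bf R},\quad v_0=0,\quad 0<W:=\sum_r|v_r|<\infty .
\end{equation}
The disorder is given by
\begin{equation}\label{dis}
f_r=u_r\,{\rm diag}(X_{r1},\dots,X_{rn})\,u_r^*
=\sum_\alpha X_{r\alpha}P_{r\alpha}.
\end{equation}
Here the $u_r$ are Haar-distributed on $U(n)$, the $X_{r\alpha}$ have an
arbitrary common distribution $\mu$ on ${\bf R}$, all these variables are
independent, and $P_{r\alpha}$ projects on the $\alpha$-th column of $u_r$.
In \cite{NSa} the eigenvalues are deterministic. Drawing them from $\mu$
leaves the limit $n\to\infty$ unchanged, admits every $\mu$ at finite $n$,
and makes $n=1$ the Anderson model. We write $\ens{\dots}$ for the ensemble
average and $\av{\dots}_n:=\ens{n^{-1}{\rm Tr}\dots}$.

For $n=\infty$ the $f_r$ are self-adjoint operators with distribution $\mu$
which are free with respect to a tracial state $\av{\dots}_\infty$. This
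means that
\begin{equation}\label{free}
\av{\phi_1(f_{r_1})\cdots\phi_m(f_{r_m})}_\infty=0
\end{equation}
whenever the $\phi_i$ are bounded functions of mean zero and
$r_i\ne r_{i+1}$ for all $i<m$.

For $n\le\infty$ let $M_{r0}$ denote the block of an operator $M$ between the
sites $r$ and $0$. The averaged propagator and Green's function are
\begin{align}
U^{(n)}(r;t)&:=\av{(e^{-itH})_{r0}}_n ,\nonumber\\
G^{(n)}(r;z)&:=-i\int_0^\infty e^{izt}\,U^{(n)}(r;t)\,dt ,\label{lap}
\end{align}
where $\im z>0$. The density of states $\nu^{(n)}$ is the probability measure
with Fourier transform $U^{(n)}(0;t)$. For the disorder alone we put
\[
\hat\mu(t):=\int e^{-itx}d\mu(x),\qquad G_1(z):=\int\frac{d\mu(x)}{z-x}.
\]
With $g_r:=(z-f_r)^{-1}$ one has for $\im z>W$ the absolutely convergent
locator expansion
\begin{equation}\label{loc}
G^{(n)}(r;z)=\sum_{\rm walks}v_{r_1-r_2}\cdots v_{r_{m-1}-r_m}
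\av{g_{r_1}\cdots g_{r_m}}_n ,
\end{equation}
summed over all $m\ge1$ and all sequences with $r_1=r$, $r_m=0$.

All asymptotic statements below refer to $z\to\infty$ in the sector
$S:=\{\im z>|\re z|\}$. There $a:=G_1(z)\sim1/z$, and (\ref{loc}) gives,
uniformly in $q$,
\begin{equation}\label{four}
\tilde G^{(n)}(q;z):=\sum_re^{-iqr}G^{(n)}(r;z)=a\,(1+O(|a|)).
\end{equation}
With $v(q):=\sum_re^{-iqr}v_r$, the self-energy is therefore defined for
large $z\in S$ by
\begin{equation}
\tilde G^{(n)}(q;z)=\frac1{z-v(q)-\Sigma^{(n)}(q;z)}.
\end{equation}

We use the following result of \cite{NSa,NSb}. For compactly supported $\mu$,
the measure $\nu^{(\infty)}$ is the free convolution of $\mu$ with the
density of states of $H_0$, and $\Sigma^{(\infty)}$ is independent of $q$ and
equal to the CPA self-energy. The independence of $q$ is the identity
\[
\tilde G(q';z)-\tilde G(q;z)=\big(v(q')-v(q)\big)\tilde G(q;z)\tilde G(q';z)
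\]
for $\tilde G=\tilde G^{(\infty)}$ and $\im z>W$. The terms of (\ref{loc})
are polynomials in the integrals $\int(z-x)^{-k}d\mu(x)$, so $G^{(n)}$,
$\tilde G^{(n)}$ and $\nu^{(n)}$ depend weakly continuously on $\mu$. The
same is true of the free convolution \cite{BV}. Hence both the description of
$\nu^{(\infty)}$ and the independence of $q$ hold for every $\mu$, and by CPA
we always mean the case $n=\infty$.

Our first result involves only one feature of the disorder, namely the time
\begin{equation}
\kappa:=\sup\{T\ge0:\ \hat\mu(t)=e^{-i\zeta t}\mbox{ on }[0,T]
\mbox{ for some }\zeta\in{\bf C}\}.
\end{equation}
If $\kappa>0$, then $\zeta$ is unique and $\im\zeta\le0$. Thus
$\kappa=\infty$ exactly for the Cauchy distributions and the point masses.

\medskip
{\it Theorem 1. Assume (\ref{hop}), let $n$ be finite and let $\mu$ be
arbitrary. Then
\begin{equation}\label{double}
U^{(n)}(r;t)=U^{(\infty)}(r;t)\qquad(0\le t\le2\kappa)
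\end{equation}
for all $r$. If $r=0$ or $v_r\ne0$, this identity does not extend to any
interval $[0,T]$ with $T>2\kappa$. Moreover, the following are equivalent:

(a) $\mu$ is a Cauchy distribution or a point mass;

(b) $\nu^{(n)}=\nu^{(\infty)}$;

(c) $\Sigma^{(n)}(q;z)$ is independent of $q$ for all large $z\in S$.}
\medskip

By (c), if $\mu$ is neither Cauchy nor a point mass, no single-site medium
reproduces the averaged Green's function, whatever self-consistency condition
is used to determine it.

The second result concerns the averaged one-particle partition function
$Z^{(n)}(\beta):=\int e^{-\beta E}d\nu^{(n)}(E)$.

\medskip
{\it Theorem 2. Assume (\ref{hop}) and $v_r\le0$ for all $r$. If $\mu$ is not
a point mass and $\int e^{-\beta x}d\mu(x)<\infty$ for all $\beta>0$, then
\begin{equation}\label{part}
Z^{(\infty)}(\beta)<Z^{(1)}(\beta)\qquad(\beta>0).
\end{equation}
If $\mu$ has compact support in $(-\infty,b]$, then for all $r$ and all
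integers $m\ge0$
\begin{equation}\label{mom}
\av{((b-H)^m)_{r0}}_\infty\le\av{((b-H)^m)_{r0}}_1 .
\end{equation}}

Summing (\ref{mom}) shows that, for bounded disorder, CPA is a lower bound
for every entry of the averaged heat kernel $e^{-\beta H}$. For
nearest-neighbour hopping the sign of $v$ does not affect $\nu^{(n)}$, so
(\ref{part}) then holds for either sign.

We turn to the proof of Theorem 1. Put
\begin{equation}
F:=1/G_1,\qquad D:=F'-1 .
\end{equation}
The function $D$ vanishes identically precisely in case (a). This is a
familiar characterization of the Cauchy distribution, cf.\ \cite{LP}. We
shall show that the error of CPA is quadratic in $D$, and that $D$ decays
with the exponential rate $\kappa$. As in Titchmarsh's convolution theorem
\cite{Tit}, this doubles the time. There are two difficulties. Since $D$ may
be smaller than every power of $1/z$, all remainders have to be quadratic in
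$D$ as well. And for $\kappa>0$ infinitely many walks contribute to the
leading order, so their cancellation has to be excluded.

We need a classical fact on Laplace transforms. If $\psi$ is bounded and
continuous and $T>0$, then
\begin{equation}\label{lerch}
\int_0^\infty e^{-yt}\psi(t)\,dt=O(e^{-Ty})
\ \Longrightarrow\ \psi|_{[0,T]}=0 ,
\end{equation}
where $y\to+\infty$. Indeed, $\int_0^Te^{y(T-t)}\psi(t)dt$ is an entire
function of $y$ of exponential type. It is bounded for $\re y\le0$ and, by
assumption, on the positive axis. The Phragm\'en--Lindel\"of principle in the
two remaining quadrants shows that it is bounded, hence constant. As it tends
to zero for $y\to-\infty$, it vanishes, and (\ref{lerch}) follows.

\medskip
{\it Lemma 1. In every sector $\im z>c|\re z|$, $c>0$, we have $D(z)\to0$
and, for finite $0\le T\le\kappa$,
\begin{equation}\label{Dup}
D(z)=O(|z|e^{-T\im z}).
\end{equation}
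If $\kappa<\infty$, there are points $z_j\to\infty$ in $S$ such that
\begin{gather}
|D(z_j)|\ge e^{-(\kappa+1/j)\im z_j},\label{Dlow}\\
D(z_j+s)/D(z_j)\to e^{i\kappa s}\label{Dlim}
\end{gather}
locally uniformly in $s\in{\bf C}$.}
\medskip

{\it Proof.} By dominated convergence $zG_1\to1$ and $z^2G_1'\to-1$, so
$D=-G_1'/G_1^2-1\to0$. This also gives (\ref{Dup}) for $T=0$. For
$0<T\le\kappa$ the Laplace representation of $G_1$ yields
\[
|G_1(z)-(z-\zeta)^{-1}|\le2e^{-T\im z}/\im z .
\]
Hence $F(z)=z-\zeta+O(|z|e^{-T\im z})$, and Cauchy's estimate on unit discs,
applied in a wider sector, gives (\ref{Dup}).

Let $\kappa<T<\infty$ and suppose that $D(iy)=O(e^{-Ty})$. Integration gives
$F(iy)=iy-\zeta+O(e^{-Ty})$ with some constant $\zeta$, and $\im\zeta\le0$
because $\im F(z)\ge\im z$. Thus $G_1(iy)-(iy-\zeta)^{-1}=O(e^{-Ty})$. By
(\ref{lerch}), $\hat\mu(t)=e^{-i\zeta t}$ on $[0,T]$, which contradicts
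$T>\kappa$.

Consequently $B(z):=e^{-i\kappa z}D(z)$ is $O(|z|)$ in $S$, while for each
$\epsilon>0$ there are arbitrarily large $y$ with
$|B(iy)|\ge e^{-\epsilon y/5}$. We now use a penalized maximum, in the manner
of Ekeland's variational principle. For such a $y$ let $z_*$ maximize
\[
|B(z)|\,e^{-\epsilon|z-iy|}
\]
on the disc $|z-iy|\le y/2$, which lies in $S$. For $|z-iy|\ge y/4$ this
function is $O(ye^{-\epsilon y/4})$. If $y$ is large, we thus have
$|z_*-iy|<y/4$, $|B(z_*)|\ge e^{-\epsilon y/5}$, and
\[
|B(z_*+s)|\le e^{\epsilon|s|}|B(z_*)|\qquad(|s|\le y/4).
\]
Let $z_j$ be such a point for $\epsilon=1/j$ and $y\ge j$. Since
$\im z_j\ge3y/4$, it satisfies (\ref{Dlow}). The functions $B(z_j+s)/B(z_j)$
form a normal family. Each limit is entire, bounded by $1$ and equal to $1$
at $s=0$, so it is the constant $1$. This is (\ref{Dlim}). $\Box$
\medskip

Next we express the fluctuations of a single locator through $D$. Fix
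\[
R:=256\,n(W+1),\qquad \delta:=\max_{|s|\le2R}|D(z+s)| .
\]
By Lemma 1, $\delta\to0$, and $\delta$ obeys the bound (\ref{Dup}). Let $X$
have the distribution $\mu$, and put $h:=(z-X)^{-1}-a$ and
$c_k:=\ens{h^k}$, so that $c_1=0$. Take $z\in S$ so large that $\im z>2R$
and $R|a|\le1/2$. For $|x|\le R$ set
\[
s:=-\frac x{1+ax},\qquad I:=\int_0^sD(z+s')\,ds' .
\]
Then $|s|\le2R$ and $F(z+s)=a^{-1}+s+I=[a(1+ax)]^{-1}+I$. Therefore
\begin{align*}
\sum_{k\ge2}c_kx^k&=\frac{1-sG_1(z+s)}{1+ax}-1
=\frac{-a^2xI}{1+a(1+ax)I}\\
&=-a^2x\int_0^{-x}D(z+s')\,ds'+O(|a|^3\delta),
\end{align*}
where we used $s=-x+O(|a|)$ and $|I|\le2R\delta$. Cauchy's estimate on
$|x|=R$ gives, uniformly in $k\ge2$,
\begin{gather}
c_k=\frac{(-1)^ka^2}{(k-1)!}\,\frac{d^{k-2}D}{dz^{k-2}}(z)
+O(|a|^3\delta R^{-k}),\label{ck}\\
|c_k|\le\eta R^{-k},\qquad\eta:=C|a|^2\delta ,\label{ckb}
\end{gather}
with a constant $C$. We may assume $\eta\le1$.

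From now on $\Delta$ denotes the value of a quantity at our finite $n$ minus
its value at $n=\infty$. Let $\xi$ be the squared modulus of one entry of a
Haar unitary in $U(n)$, and put
\[
\theta_p:=n\ens{\xi^p}.
\]
Then $0<\theta_p\le\theta_1=1$ and $\theta_2=2/(n+1)$. We say that a sequence
$r_1,\dots,r_m$ has {\it type} $(k,l;p)$ if it contains exactly two different
sites, these occur $k$ and $l$ times, and the site changes $2p$ times when
the sequence is read cyclically.

\medskip
{\it Lemma 2. Uniformly in $m$ and in $r_1,\dots,r_m$,
\begin{equation}\label{word}
\Delta\av{g_{r_1}\cdots g_{r_m}}
=L+O\big(|a|^5\delta^2(128n/R)^m\big),
\end{equation}
where $L=\theta_pc_kc_l$ for a sequence of type $(k,l;p)$ with $p\ge2$, and
$L=0$ for all other sequences.}
\medskip

{\it Proof.} Put $h_r:=g_r-a$. We first show that
\begin{equation}\label{hword}
|\Delta\av{h_{r_1}\cdots h_{r_m}}-L|\le4\eta^3(64n/R)^m .
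\end{equation}
If only one site occurs, both averages equal $c_m$. So let there be at least
two sites.

For finite $n$ we insert the decomposition (\ref{dis}) and obtain $n^m$
terms. Each is the product of
$\av{P_{r_1\alpha_1}\cdots P_{r_m\alpha_m}}_n$, of modulus at most $1$, with
one factor $c_j$ for every label $(r,\alpha)$ which occurs, $j$ being its
multiplicity. By (\ref{ckb}), the terms with three or more labels contribute
at most $\eta^3(n/R)^m$. Terms with two labels exist only if the sequence has
a type $(k,l;p)$. There are then $n^2$ of them. Each equals
$c_kc_l\ens{\xi^p}/n$, because ${\rm Tr}(PP')^p=({\rm Tr}PP')^p$ for
projections of rank one. Their sum is $\theta_pc_kc_l$.

For $n=\infty$ we use the non-crossing cumulants $\lambda_j$ of $h$
\cite{Spe,NiS}. The mixed moment is the sum of $\prod_{V\in\pi}\lambda_{|V|}$
over those non-crossing partitions $\pi$ of $\{1,\dots,m\}$ whose blocks join
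only equal sites. In turn, $\lambda_j$ is the sum of
$\prod_{V\in\pi}c_{|V|}$ over all non-crossing partitions of $j$ points,
weighted with the M\"obius function. There are at most $4^j$ such partitions,
the weights have modulus at most $4^j$, and the one-block partition has
weight $1$ \cite{NiS}. Hence
\[
|\lambda_j|\le\eta(16/R)^j,\qquad|\lambda_j-c_j|\le\eta^2(16/R)^j .
\]
Partitions with three or more blocks thus contribute at most
$\eta^3(64/R)^m$ to the mixed moment. An admissible partition with two blocks
exists only for type $(k,l;1)$. It is then unique and contributes
$\lambda_k\lambda_l$, which is within $2\eta^3(16/R)^m$ of $c_kc_l$. Since
$\theta_1=1$, the term $c_kc_l$ cancels in the difference, and (\ref{hword})
follows.

In particular, $|\Delta\av{h_{r_1}\cdots h_{r_m}}|\le5\eta^2(64n/R)^m$ for
every sequence. Now expand the product of the $g_{r_i}=a+h_{r_i}$ into $2^m$
terms. As $R|a|\le1$, each term containing a factor $a$ contributes at most
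$5R|a|\eta^2(64n/R)^m$ to the left side of (\ref{word}). The remaining term
is given by (\ref{hword}), where $\eta^3=O(|a|\eta^2)$. $\Box$
\medskip

{\it Proof of Theorem 1.} The walks in (\ref{loc}) with $m$ entries and
arbitrary starting point have total absolute weight $W^{m-1}$. By our choice
of $R$ we may sum (\ref{word}) over them, and get
\begin{equation}\label{upper}
\sum_r|\Delta G(r;z)|=O(|a|^4\delta^2).
\end{equation}
For finite $T\le\kappa$ and $z=iy$ this is $O(e^{-2Ty})$ by (\ref{Dup}).
Together with (\ref{lap}) and (\ref{lerch}) it proves (\ref{double}).

Let now $\kappa<\infty$. Since $v_0=0$, a walk on two sites has to alternate
between them. For $r\ne0$ Lemma 2 therefore gives
\begin{equation}\label{off}
\Delta G(r;z)=\sum_{l\ge2}\theta_lv_r^{2l-1}c_l^2+O(|a|^5\delta^2).
\end{equation}
For $r=0$ we use a primitive instead. For $\im z>W$ define
\[
\Phi(z):=\sum_{m\ge2}\frac1m\sum_{r_2,\dots,r_m}
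v_{r_1-r_2}\cdots v_{r_m-r_1}\Delta\av{g_{r_1}\cdots g_{r_m}}
\]
with $r_1=0$. From $dg_r/dz=-g_r^2$, the trace property and
translation-invariance we get $\Phi'(z)=-\Delta G(0;z)$. Moreover
$\Phi(z)\to0$ for $\im z\to\infty$. Lemma 2 gives
\begin{equation}\label{diag}
\Phi(z)=\sum_r\sum_{l\ge2}\frac{\theta_l}{2l}\,v_r^{2l}c_l^2
+O(|a|^5\delta^2).
\end{equation}

We evaluate (\ref{off}) and (\ref{diag}) at the points $z_j$ of Lemma 1.
There $\delta=O(|D|)$ by (\ref{Dlim}). Thus (\ref{ck}) and (\ref{Dlim}) yield
\[
\frac{c_l}{a^2D}\to\frac{(-i\kappa)^{l-2}}{(l-1)!},
\]
and by (\ref{ckb}) the left side is $O(R^{-l})$ uniformly in $j$. By
dominated convergence
\begin{equation}\label{lim}
\frac{\Delta G(r;z_j)}{a^4D^2}\to A_r\quad(r\ne0),\qquad
\frac{\Phi(z_j)}{a^4D^2}\to A ,
\end{equation}
where
\begin{align*}
A_r&=\sum_{l\ge2}\frac{\theta_lv_r^{2l-1}(-\kappa^2)^{l-2}}{(l-1)!^2},\\
A&=\frac12\sum_r\sum_{l\ge2}
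\frac{\theta_lv_r^{2l}(-\kappa^2)^{l-2}}{l!\,(l-1)!}.
\end{align*}
For $\kappa=0$ these are $\theta_2v_r^3$ and $\frac14\theta_2\sum_rv_r^4$.
For $\kappa>0$ the series sum to Bessel functions. With
$w_r:=\kappa|v_r|\sqrt\xi$,
\begin{align}
A_r&=\frac{nv_r}{\kappa^2}
\big\langle\xi\,\big(1-J_0(2w_r)\big)\big\rangle_{\rm ens},\\
A&=\frac n{2\kappa^2}\sum_{r:\,v_r\ne0}v_r^2
\Big\langle\xi\Big(1-\frac{J_1(2w_r)}{w_r}\Big)\Big\rangle_{\rm ens}.
\end{align}
Now $J_0(2w)$ and $J_1(2w)/w$ are the characteristic functions of the arcsine
law and of the semi-circle law on $[-2,2]$. Both are strictly less than $1$
for $w\ne0$. Hence in all cases $A>0$, and $A_r\ne0$ whenever $v_r\ne0$.

Suppose that $\Delta U(r;t)$ vanishes on $[0,T]$ with $T>2\kappa$. Then
$|\Delta G(r;z)|\le2e^{-T\im z}/\im z$. If $r=0$, integration along a
vertical line gives also $\Phi(z)=O(e^{-T\im z})$. But by (\ref{Dlow}),
$e^{-T\im z_j}/|a^4D^2|\to0$. So (\ref{lim}) forces $A=0$ if $r=0$, and
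$A_r=0$ otherwise. This is impossible for $r=0$ or $v_r\ne0$, which proves
that $2\kappa$ is sharp. The case $r=0$ shows that (a) and (b) are
equivalent.

If (a) holds, then $G^{(n)}=G^{(\infty)}$ by (\ref{double}), which implies
(c). If (a) fails, we use (\ref{four}) and (\ref{upper}) to write, uniformly
in $q$,
\[
\Sigma^{(n)}-\Sigma^{(\infty)}
=\frac{\Delta\tilde G}{\tilde G^{(n)}\tilde G^{(\infty)}}
=a^{-2}\Delta\tilde G+O(|a|^3\delta^2).
\]
Choose $r$ with $v_r\ne0$. As $\Sigma^{(\infty)}$ is independent of $q$, the
$r$-th Fourier coefficient of $\Sigma^{(n)}(q;z_j)$ is $a^2D^2(A_r+o(1))$. It
is not zero for large $j$, so (c) fails. $\Box$
\medskip

Theorem 2 rests on the following comparison of freeness with independence.
Recall that $\av{\dots}_1$ is the average over independent scalars $f_r$.

\medskip
{\it Lemma 3. Let $\mu$ be supported in a compact interval on which
$\phi_1,\dots,\phi_m$ are continuous, non-negative and non-increasing. Then,
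for all sites $r_1,\dots,r_m$,
\begin{align}
0&\le\av{\phi_1(f_{r_1})\cdots\phi_m(f_{r_m})}_\infty\nonumber\\
&\le\av{\phi_1(f_{r_1})\cdots\phi_m(f_{r_m})}_1 .\label{ineq}
\end{align}}

We shall write the free moment as the return probability of a Markov chain.
The chain is Voiculescu's action on reduced words \cite{VDN}, taken in a
basis which makes it stochastic. The idea that such a positive form should
exist comes from the expansion of free moments in Boolean cumulants with
non-negative coefficients \cite{FMNS,JL}.

{\it Proof.} Both moments are polynomials in the $\mu$-integrals of products
of the $\phi_i$. By weak approximation we may assume that $\mu$ is the
empirical distribution of points $x_1\le\dots\le x_N$. Functions of $f_r$ are
then elements of the algebra ${\bf C}^N$ with the uniform average. We take
one free copy of this algebra for each site and mark it by a superscript $r$.
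Let $p_k$ be the indicator function of $\{1,\dots,k\}$. Every $\phi_i$ is a
non-negative combination of the $p_k$. After numbering the factors from the
right, it therefore suffices to prove
\begin{equation}\label{proj}
0\le\av{p_{k_m}^{r_m}\cdots p_{k_1}^{r_1}}_\infty
\le\prod_r\ \min_{i:\,r_i=r}\frac{k_i}N ,
\end{equation}
the product being taken over the sites which occur.

We use the Helmert basis, $e_j:=(j+1)p_j-jp_{j+1}$ for $j<N$ and $e_N:=1$.
For $j<N$ the element $e_j$ has mean zero, and
\begin{equation}\label{mult}
p_ke_j=e_j\quad(j<k),\qquad p_ke_j=p_k\quad(j\ge k).
\end{equation}
A telescoping sum gives
\begin{equation}\label{conv}
p_k=\sum_{j=k}^{N-1}\frac k{j(j+1)}\,e_j+\frac kN\,e_N .
\end{equation}
Thus $p_k$ is the expectation of $e_Y$, where $Y$ is a random index with
${\rm Prob}(Y\ge j)=k/j$ for $k\le j\le N$. Let $Y_1,\dots,Y_m$ be
independent indices of this kind for $k=k_1,\dots,k_m$.

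A {\it word} is a product of letters $e_j^r$ with $j<N$ in which neighbouring
letters belong to different sites. Start with the empty word $1$, and for
$i=1,\dots,m$ perform the following step.

(i) If the word begins with a letter $e_j^{r_i}$ with $j<k_i$, leave it
unchanged.

(ii) Otherwise, delete the first letter if it belongs to the site $r_i$.
Then put $e_{Y_i}^{r_i}$ in front, unless $Y_i=N$.

The result is again a word. By (\ref{mult}) and (\ref{conv}), step $i$
averaged over $Y_i$ is multiplication by $p_{k_i}^{r_i}$ from the left. By
freeness (\ref{free}), every non-empty word has trace zero. So the moment in
(\ref{proj}) is the probability that the final word is empty, and in
particular it is non-negative.

Fix a site $r$ which occurs. Let $i(1)<\dots<i(s)$ be those steps at $r$
whose $k_i$ is strictly smaller than that of every later step at $r$. Put
$K_l:=k_{i(l)}$ and $K_{s+1}:=N$. Then $K_1$ is the minimum of all $k_i$ at
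$r$, the step $i(s)$ is the last one at $r$, and for $l<s$ the number
$K_{l+1}$ is the minimum of the $k_i$ at $r$ after step $i(l)$.

A letter $e_j^r$ can be deleted only by a step at $r$ with $k_i\le j$.
Suppose that the final word is empty. Then case (i) cannot occur at step
$i(l)$, because a letter $e_j^r$ with $j<K_l$ would stay for ever. So case
(ii) occurs, and either $Y_{i(l)}=N$ or the new letter is deleted later. In
both cases $Y_{i(l)}\ge K_{l+1}$. These necessary conditions concern
different $Y_i$ for different pairs $(r,l)$, so they are independent. For the
site $r$ their joint probability is $\prod_lK_l/K_{l+1}=K_1/N$. This proves
(\ref{proj}). $\Box$
\medskip

{\it Proof of Theorem 2.} Let first $\mu$ have compact support. Expanding
$((b-H_1)-H_0)^m$ expresses both sides of (\ref{mom}) as the same
non-negative combination of mixed moments of the $b-f_r$. So (\ref{mom})
follows from Lemma 3.

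Similarly, the Dyson expansion in the hopping reads
\begin{align}
Z^{(n)}(\beta)={}&\sum_{\rm walks}|v_{r_1-r_2}\cdots v_{r_{m-1}-r_m}|
\nonumber\\
&\times\int\av{e^{-t_1f_{r_1}}\cdots e^{-t_mf_{r_m}}}_n\,dt .\label{dys}
\end{align}
Here $r_1=r_m=0$, and we integrate over $t_i\ge0$ with $\sum t_i=\beta$ and
$dt=dt_1\cdots dt_{m-1}$. By Lemma 3, each term is at least as large for
$n=1$ as for $n=\infty$. For the walks $(0,r,0,r,0)$ the difference can be
computed. Let $\Gamma(s,t)$ be the covariance of $e^{-sX}$ and $e^{-tX}$. We
join the first and the last factor by the trace property, split each of the
four factors into its mean and a centred part, and use (\ref{free}). Only the
product of all four centred parts distinguishes $n=1$ from $n=\infty$, and we
obtain
\begin{align}
&Z^{(1)}(\beta)-Z^{(\infty)}(\beta)\nonumber\\
&\qquad\ge\sum_rv_r^4\int\Gamma(t_1+t_5,t_3)\,\Gamma(t_2,t_4)\,dt .
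\label{gap}
\end{align}

For unbounded disorder replace $X$ by $\max(-M,\min(X,M))$ and let
$M\to\infty$. Both densities of states converge weakly. H\"older's inequality
in (\ref{dys}) gives for the truncated models
\[
Z^{(\infty)}(2\beta)\le Z^{(1)}(2\beta)
\le e^{2\beta W}\big(1+\ens{e^{-2\beta X}}\big).
\]
Hence $e^{-\beta E}$ is uniformly integrable, and the left side of
(\ref{gap}) converges. The right side converges by dominated convergence. So
(\ref{gap}) holds under the assumptions of the theorem. If $X$ is not
constant, then $\Gamma(s,t)>0$ for $s,t>0$, since both functions of $X$ are
strictly decreasing. This proves (\ref{part}). $\Box$
\medskip

Let us see how the moment test is contained in these formulas. For bounded
disorder with variance $\sigma^2>0$ one has $D\sim\sigma^2/z^2$, and
(\ref{diag}) becomes $\Phi\sim\frac14\theta_2\sigma^4z^{-8}\sum_rv_r^4$. Thus
$\nu^{(n)}$ and $\nu^{(\infty)}$ share seven moments, and
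\begin{equation}
\Delta\int E^8\,d\nu(E)=\frac{4\sigma^4}{n+1}\sum_rv_r^4 .
\end{equation}
For the chain with $n=1$ this is the effect of the crossing term identified
in \cite{Chen}.

An example which no moment test can reach is the alloy with integer site
energies and concentrations
\begin{equation}
\mu(\{k\})=\frac\gamma\pi\,\frac{1-(-1)^ke^{-\pi\gamma}}{\gamma^2+k^2}
\qquad(k\in{\bf Z}),
\end{equation}
where $\gamma>0$. These numbers are the Fourier coefficients of the function
$e^{-\gamma|t|}$ on $[-\pi,\pi]$. Hence $\hat\mu$ is its periodic
continuation, and $\kappa=\pi$. The disorder ceases to look like a Cauchy
distribution at $t=\pi$. Nevertheless, by Theorem 1, CPA gives the exact
averaged propagator up to $t=2\pi$, and it fails at times arbitrarily close
beyond. This threshold depends neither on $\gamma$, nor on the dimension, the
hopping or the finite number of orbitals.

Two questions remain open. Theorem 2 compares the ends $n=1$ and $n=\infty$
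of the family (\ref{dis}), and we do not know whether $Z^{(n)}(\beta)$
decreases with $n$ in between. Furthermore, both theorems concern
one-particle averages. The conductivity involves locators from both
half-planes, to which Lemma 3 does not apply, and the sign of its CPA error
needs a different argument.

\end{document}
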